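# Fewer Pixels, Higher Accuracy: The Exact Sample Threshold for Resampling-Monotone Defect Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang et al. (2026) observe that a manufacturer may classify defects more accurately with a coarser camera. We ask whether better learning methods can remove this effect. Call a learning rule *monotone* if, for every distribution of labeled images, no pixel resampling of the training and test images raises its expected accuracy. The rule is not told which resampling was applied. For images with $D$ pixels and finitely many gray levels, monotone learning becomes possible at exactly $2D-1$ independent training images. With fewer, a monotone rule does no better than a coin at telling all-black from all-white images, on average over the two ways of labeling them. With $2D-1$, an explicit monotone rule beats the coin whenever any classifier does. With $N\ge D$ images, the least worst-case shortfall of a monotone rule from the best single-pixel classifier lies between constant multiples of $\sqrt{D/N}$ and $\sqrt{D\log N/N}$. The linear dependence on $D$ disappears if an exponentially small violation is tolerated, or if accuracy is replaced by cross-entropy. Under cross-entropy, an exactly monotone rule attains the rate of Kang et al. for bounded Lipschitz log-odds that depend on $d$ pixels, at an added cost of $d\log(2D)/N$.

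## 1. Introduction

### 1.1 Background and Motivation

Image-based quality monitoring starts from a classifier that separates in-control (IC) from out-of-control (OC) products. Kang et al. (2026) train a neural network for this purpose. For Lipschitz log-odds on $d$ pixels, they give an error bound of order $N^{-2/(2+d)}$ up to logarithms. Because the bound worsens with $d$, they advise that even a free camera upgrade may not help. In one of their experiments, accuracy falls from 1.00 at $128\times128$ pixels to 0.46 at $512\times512$.

This evidence concerns one worst-case bound and one architecture. A fine image can always be coarsened, so one might expect a well-designed method never to profit from losing pixels. We determine how much data such a guarantee costs, over all learning methods.

### 1.2 Literature Review on Monotone Learning

That extra features can hurt a given classifier is the peaking phenomenon of Hughes (1968) and Trunk (1979). Van Campenhout (1978) showed that it vanishes on average for Bayes rules with compatible priors. Nakkiran et al. (2021) obtain monotonicity for tuned ridge regression in specific models, and Patil et al. (2022) obtain it asymptotically. We require it for every distribution at a fixed sample size.

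For monotonicity in the *sample size*, this requirement goes back to Devroye et al. (1996). Pestov (2022) met it with a consistent rule. Bousquet et al. (2022) showed that any classification rule can be made monotone in that sense, using a constant fraction of the data and an added error of $O(\sqrt{\log N/N})$. We borrow their idea of deliberately worsening predictions.

Two lower bounds are close to ours.

- Ng (2004) showed that rotation-invariant algorithms need a number of examples linear in the dimension to find one relevant feature. Our bound needs no rotation invariance, and it holds for a population containing only two distinct images.
- Kong (2026) studies polynomial dependence measures that satisfy the data processing inequality for all random channels. That paper proves a tight degree bound of $2n$ when the processed variable takes $n$ values and the other takes at least as many. It also shows that no nonzero family satisfies the inequality across alphabet sizes. We share its polynomial viewpoint. We impose only deterministic resamplings, however, and nonzero solutions then exist with two labels and exponentially many images.

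Our constructions use a lemma of Cover (1965), presented in Rakhlin and Sridharan (2016), and the progressive mixtures of Barron (1987) and Yang and Barron (1999).

### 1.3 Results Overview and Contributions

*Theoretical Contribution.* Theorem 1 gives the exact threshold $2D-1$ for finitely many gray levels. Its lower bound needs only that overwriting one pixel with its neighbor never helps. Theorem 2 shows that a monotone rule needs order $D/\varepsilon^2$ images, up to a logarithm, to come within a small $\varepsilon$ of the best single-pixel classifier. Without monotonicity, order $\log D/\varepsilon^2$ suffices. Theorem 3 shows that under cross-entropy the dependence on $D$ is logarithmic and cannot be smaller.

*Managerial Contribution.* At the sample sizes used by Kang et al., every method that can learn black from white is helped, on some production line, by overwriting a pixel. No change of architecture removes this effect, although it can be made tiny. Under the cross-entropy criterion on which their network is trained, it can be removed entirely.

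### 1.4 Organization of the Paper

Section 2 describes the model and Section 3 constructs the rules. Section 4 states the results, Section 5 evaluates them at common image sizes, and Section 6 concludes. Proofs are in the appendix.

## 2. Model Descriptions

### 2.1 Images, Rules and Resampling

An image is a point $x\in\mathbb A^D$, where $D\ge2$ and $\mathbb A\subseteq[0,1]$ is a Borel set containing $0$ (black) and $1$ (white). The label is $Y=1$ for OC and $Y=-1$ for IC. A *line* is a law $P$ of $(X,Y)$. It is *balanced* if $\mathbb EY=0$. We write $P^-$ for $P$ with its labels reversed, and $P^0$ for $P$ with its labels replaced by independent fair coins.

A *rule* receives $N\ge1$ independent labeled images from $P$ and a new image. It returns a possibly randomized prediction $\widehat Y\in\{\pm1\}$. Its *gain* and *symmetrized gain* are
$$G(P)=\mathbb E[Y\widehat Y],\qquad \bar G(P)=\tfrac12\{G(P)+G(P^-)\}.$$
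Expected accuracy is $(1+G)/2$, so a coin has gain zero.

A *resampling* is a map $x\mapsto x\circ\sigma$ with $\sigma:[D]\to[D]$. Examples are subsampling followed by nearest-neighbor enlargement to the input size, replacement of dead pixels, and flips. Let $\sigma P$ be the law of $(X\circ\sigma,Y)$. Number the pixels along any path through the grid. An *overwrite* is a resampling that replaces one pixel by a neighbor on this path.

**Definition.** A rule is *monotone* if $G(\sigma P)\le G(P)$ for all $P$ and $\sigma$. It is *locally monotone* if this holds for all $P$ and all overwrites.

A line has *$d$ runs* if the path splits into $d$ fixed intervals on each of which $X$ is almost surely constant. The simplest example is the one-run line $P_t$, for $t\in[-1,1]$. Its image is all white or all black with equal probability, and $\mathbb E[Y\mid X]$ equals $t$ or $-t$, respectively. The best classifier for $P_t$ has gain $|t|$.

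### 2.2 Column Functionals

Given $r$ labeled images, the *column* of a pixel is the vector of its $r$ intensities. A *column kernel* of order $r$ is a bounded measurable function of the labels and the *set* of columns, with positions and repetitions ignored. Its expectation $F(P)$ is a *column functional*. Sums and products of column functionals are column functionals, where a product uses disjoint blocks of images.

For nonempty $C\subseteq[D]$, let $F_C$ be the expectation when only the columns of pixels in $C$ are supplied. Then
$$F(\sigma P)=F_{\sigma([D])}(P).\tag{1}$$
So a gain equal to $F$ is monotone whenever $F_I\ge F_{I\setminus\{i\}}$ for all $i\in I\subseteq[D]$ with $|I|\ge2$.

## 3. The Proposed Monotone Rules

### 3.1 From a Functional to a Classifier

We first design the gain and then find a rule that has it. The second step is the following form of Cover's lemma.

**Lemma 1.** *Let $\psi$ be a bounded measurable function of $n=N+1$ labeled images that changes by at most $2/n$ when one label is flipped. Put $\Psi(P)=\mathbb E_P\psi$. Some rule has $G(P)=\Psi(P)-\Psi(P^0)$ for every $P$.*

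### 3.2 A Compensating Functional

Let $W$ be a column functional with values in $[0,1]$, whose kernel has order $b$ and absolute value at most 1. Draw $D$ blocks of $b$ images. At stage $j$, two pixels of $I\subseteq[D]$ belong to the same *cell* if they agree on the first $j-1$ blocks. Let $J_j$ be the number of cells and $\mathcal U_j$ the family of nonempty unions of cells. With $K=2D+2$, define
$$H_I=\sum_{j=1}^D K^j\,\mathbb E\Big[\mathbf 1\{J_j\ge j\}\sum_{C\in\mathcal U_j}W_C^{\,D+1-j}\Big].\tag{2}$$
Each additional distinct pixel unlocks a term with a smaller exponent. That term compensates for any damage the pixel does to the earlier terms.

**Lemma 2.** *$H$ is a column functional with a kernel of order $bD$ and absolute value at most $2(2K)^D$. It satisfies $H\ge W^D$, and it vanishes whenever every $W_C$ does. Let $i\in I$ with $|I|\ge2$. Let $\rho$ be the probability that, on $b$ images, the column of $i$ differs from that of every other pixel of $I$. Then*
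$$H_I-H_{I\setminus\{i\}}\ \ge\ \rho\,W_{I\setminus\{i\}}^{\,D-1}.\tag{3}$$

### 3.3 Two Classification Rules

**Rule A.** Take $W=\mathbb E[Y_1Y_2\mathbf 1\{X_1=X_2\}]$, so that $b=2$. Apply Lemma 1 with $n=2D$ to the kernel of $H/(4D(2K)^D)$. Ignore any further training images.

**Rule B.** Let $\mathcal H$ be a finite class of classifiers, closed under negation and under composition with resamplings. Put
$$\theta(P)=\max_{h\in\mathcal H}\mathbb E[Yh(X)],$$
and let $\widehat\theta$ be its sample version. To evaluate $\widehat\theta$ on a set of columns, fill the $D$ pixels with those columns, using each at least once. By closure, the value does not depend on the filling and is nondecreasing in the set.

Let $n=N+1$ and $a=\lfloor n/(7D)\rfloor$. If $a=0$, toss a coin. Otherwise set
$$\eta=n^{-8},\qquad \epsilon^2=\frac{32}{a}\log\frac{|\mathcal H|}{\eta},\qquad \lambda=2(48\eta)^D,$$
and define the following.

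- $\Phi=\mathbb E\phi$, where $\phi=(\widehat\theta-\epsilon)_+$ is computed on $aD$ images.
- $W=(\mathbb E\widehat w)^2$, where $\widehat w=\chi-\chi^0$. Here $\chi=\mathbf 1\{\widehat\theta>\epsilon/4\}$ is computed on $a$ images, and $\chi^0$ is its average over all $2^a$ label vectors. Thus $b=2a$.
- $g(u)=\mathbb P\{\mathrm{Binomial}(2D+1,u)>D\}$.

With $H$ built from this $W$, put
$$\Psi=\Phi\,g(W)+\lambda H.\tag{4}$$
Rule B is the rule of Lemma 1 for $\Psi/(1+2/n)$. The appendix gives a kernel that meets the hypothesis of the lemma.

### 3.4 A Rule for Cross-Entropy

Now let a rule return log-odds $\widehat f$. Its risk is $R(P)=\mathbb E\,\ell(\widehat f,Y)$, where $\ell(u,y)=\log(1+e^{-yu})$. In this setting, monotone means $R(\sigma P)\ge R(P)$.

Let $\mathcal L_d$ consist of the functions $[0,1]^d\to[-1,1]$ that are 1-Lipschitz in the maximum norm. By Kolmogorov and Tikhomirov (1961), it has a uniform $N^{-1/(2+d)}$-net $\mathcal N_d$ with $\log|\mathcal N_d|=O_d(N^{d/(2+d)})$. For $d\le D$, define
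$$\mathcal F_d=\{x\mapsto f(x_{j_1},\dots,x_{j_d}): f\in\mathcal N_d,\ j_1,\dots,j_d\in[D]\},\qquad \kappa_d=\log|\mathcal N_d|+d\log(2D).$$
Choose a prior that gives each member of $\mathcal F_d$ mass at least $e^{-\kappa_d}$. This is possible because $\sum_d2^{-d}\le1$.

**Rule C.** Let $u_k$ be the log-odds of the posterior predictive distribution after the first $k-1$ training images. Compute
$$L=\sum_{k=1}^N\ell(u_k(X_k),Y_k),\qquad M=\min_{d\le D}\min_{f\in\mathcal F_d}\Big\{\kappa_d+\sum_{k=1}^N\ell(f(X_k),Y_k)\Big\}.$$
Draw $k$ uniformly from $[N]$ and put $u=u_k(X)$. Return $u+s$ or $u-s$ with equal probability, where $s\ge0$ solves
$$\frac12\log\frac{\cosh u+\cosh s}{\cosh u+1}=\frac{M-L}{N}.\tag{5}$$

## 4. Theoretical Properties

### 4.1 Theoretical Results for Accuracy

**Theorem 1.** *Let $\mathbb A$ be finite.*

*(i) If a rule is locally monotone and $N\le2(D-d)$, then $\bar G(P)=0$ for every balanced line with $d$ runs. In particular, $G(P_1)+G(P_{-1})=0$ whenever $N\le2D-2$.*

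*(ii) If $N\ge2D-1$, Rule A is monotone. Its gain is positive on every line on which some classifier has positive gain.*

The next result shows that the cost persists beyond the threshold.

**Theorem 2.** *(i) If a rule is locally monotone, $0<t\le1$ and $Nt^2\le D/16$, then*
$$|\bar G(P_t)|\le 2^{1-2D}\,t.$$
*Hence, on some line $P_t$ with $t\in[-1,1]$, its accuracy falls short of the optimum by at least $\frac1{16}\min\{1,\sqrt{D/N}\}$.*

*(ii) Let $\mathcal H$ be a finite class closed under negation and resampling. Rule B is monotone, and for a universal constant $c_0$ and every $P$,*
$$G(P)\ \ge\ \theta(P)-c_0\sqrt{\frac{D\log(N|\mathcal H|)}{N}}.$$

**Theoretical implications.** Let $\mathcal H$ consist of the $2D$ *single-pixel classifiers*, which threshold one pixel at $1/2$ with either sign. This class contains an optimal classifier for every $P_t$. For $N\ge D$, the two parts of Theorem 2 therefore match up to a factor of order $\sqrt{\log N}$. If $\mathbb A$ is finite, one may instead take all classifiers as $\mathcal H$, and Rule B is then consistent for every line.

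The lower bounds rely on two features of the definition.

First, the rule is not told which pixels are copies. Suppose it were told the set $C$ of genuine pixels. It could draw $j\in[D]$ uniformly, predict $Y_1h_j(X_1)h_j(X)$ if $j\in C$, and toss a coin otherwise, where $h_j$ thresholds pixel $j$. Its gain $D^{-1}\sum_{j\in C}(\mathbb E[Yh_j(X)])^2$ is nondecreasing in $C$ already at $N=1$. But such a rule improves when digital copies are presented as genuine pixels, which our definition forbids.

Second, monotonicity is exact, as in Pestov (2022) and Bousquet et al. (2022). A small tolerance changes the answer.

**Proposition 1.** *Let $\mathcal H$ be as in Theorem 2(ii), let $\epsilon>0$, and put $\gamma=|\mathcal H|e^{-(N+1)\epsilon^2/2}$. Some rule satisfies $G(\sigma P)\le G(P)+\gamma$ and $G(P)\ge\theta(P)-\epsilon-\gamma$ for all $P$ and $\sigma$.*

### 4.2 Theoretical Results for Cross-Entropy

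Let $R^*(P)$ be the Bayes risk. Let $\mathcal P_d$ contain the lines whose true log-odds is a member of $\mathcal L_d$ applied to some $d$ pixels.

**Theorem 3.** *(i) Rule C is monotone. For every $d\le D$ and $P\in\mathcal P_d$,*
$$R(P)-R^*(P)\le c_d\,N^{-2/(2+d)}+\frac{d\log(2D)}{N},$$
*where $c_d$ depends only on $d$.*

*(ii) Let $D\ge16$ and $t^2=\min\{1/25,\ \log D/(4N)\}$. Then $P_t\in\mathcal P_1$, and every monotone rule has $R(P_t)-R^*(P_t)\ge t^2/8$.*

**Practical implications.** The first term in (i) is the rate that Kang et al. give for a $d$-pixel camera, without their logarithm. That mixtures attain it is classical; the addition here is exact monotonicity. A manufacturer who uses Rule C can move from any resampled version of an image to the original without increasing expected cross-entropy, on every line and at every sample size. Theorem 1 shows that when $N\le 2D-2$, no way of turning those forecasts into decisions can both learn black from white and keep this guarantee for accuracy.

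## 5. Numerical Illustration

Table 1 evaluates the bounds at the three formats used by Kang et al. For the fourth column, take the path to be the Hilbert curve. An image enlarged from half the linear resolution then has $D/4$ runs. By Theorem 1(i), a locally monotone rule has zero symmetrized gain on *every* balanced line of such images when $N\le3D/2$.

**Table 1.** The sample cost of exact monotonicity.

| Format | $D$ | Threshold $2D-1$ | $3D/2$ | $\log(2D)$ |
|---|---|---|---|---|
| $128\times128$ | 16,384 | 32,767 | 24,576 | 10.4 |
| $256\times256$ | 65,536 | 131,071 | 98,304 | 11.8 |
| $512\times512$ | 262,144 | 524,287 | 393,216 | 13.2 |

For comparison, their resolution experiment trains on 100 images, and their whole $512\times512$ benchmark contains 16,100.

## 6. Concluding Remarks and Possible Generalizations

A guarantee that pixel resampling never helps has a sample cost linear in the number of pixels under accuracy, and logarithmic under cross-entropy. For finitely many gray levels, the threshold for learning under accuracy is exactly $2D-1$.

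We have not closed the factor $\sqrt{\log N}$ between the bounds of Theorem 2. The lower bounds use copying of pixels, and we do not know whether averaging alone forces a similar cost. Our rules are not claimed to be computationally efficient. Finally, the results concern the classifier, and the corresponding question for the run length of a control chart remains open.

## Appendix. Proofs of Theorems 1, 2 and 3

### Proof of Lemma 1

Let $\psi_k$ be the average of $\psi$ over the last $n-k$ labels. Then $\psi_k-\psi_{k-1}=y_k\Delta_k$, where $\Delta_k$ depends only on the images and on $y_1,\dots,y_{k-1}$, and $|\Delta_k|\le1/n$.

Draw $k$ uniformly from $[n]$. Place the new image in position $k$ and the training images in the other positions. Predict $1$ with probability $(1+n\Delta_k)/2$. The gain is
$$\sum_k\mathbb E[Y_k\Delta_k]=\mathbb E[\psi_n-\psi_0]=\Psi(P)-\Psi(P^0).\qquad\square$$

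### Proof of Lemma 2

The $j$th term of (2) uses $j-1$ blocks to form the cells. The other $D+1-j$ blocks estimate the power of $W_C$, one block per factor. The resulting kernel depends only on the labels and the set of columns, and it is bounded by $2^D\sum_jK^j\le2(2K)^D$. All terms are nonnegative, the first equals $KW^D$, and all exponents are positive. It remains to prove (3).

Use primes for quantities computed on $I\setminus\{i\}$. Let $A_j$ be the bracketed random variable in (2), and let $S_j$ be the event that $\{i\}$ is a cell at stage $j$. Put
$$B_j=\sum_{C\in\mathcal U_j'}W_C^{\,D+1-j},\qquad \beta_j=\mathbb E\big[\mathbf 1_{S_j}\mathbf 1\{J_j'\ge j-1\}B_j\big]\quad(1\le j\le D),$$
and $\beta_{D+1}=0$. The quantities $\mathbf 1_{S_j}$, $J_j'$ and $B_j$ are nondecreasing in $j$. Also $\beta_1=0$ and $J_D'\le D-1$.

*On $S_j$* we have $J_j=J_j'+1$ and $\mathcal U_j\supseteq\mathcal U_j'$. So $A_j-A_j'\ge\mathbf 1\{J_j'=j-1\}B_j$, which gives
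$$\mathbb E\big[(A_j-A_j')\mathbf 1_{S_j}\big]\ge\beta_j-\mathbb E\big[\mathbf 1_{S_j}\mathbf 1\{J_j'\ge j\}B_j\big]\ge\beta_j-\beta_{j+1}.$$

*Off $S_j$* we have $J_j=J_j'$, and $C\mapsto C\setminus\{i\}$ is a bijection from $\mathcal U_j$ to $\mathcal U_j'$. For $j=D$ both $A_j$ and $A_j'$ vanish, so let $j<D$. Let $q_j$ be the conditional probability of $S_{j+1}$ given the first $j-1$ blocks.

Take $C\in\mathcal U_j$ with $i\in C$. On block $j$, the kernels of $W_C$ and $W_{C\setminus\{i\}}$ agree unless the column of $i$ differs from all others in $C$. That event implies $S_{j+1}$, because $C$ contains the cell of $i$. Hence $W_{C\setminus\{i\}}-W_C\le2q_j$. The inequality $u^m-v^m\le mu^{m-1}(u-v)$ for $u,v\ge0$ now yields
$$A_j'-A_j\le2D\,q_j\,\mathbf 1\{J_j'\ge j\}\sum_{C\in\mathcal U_j'}W_C^{\,D-j}.$$
The right side has expectation at most $2D\beta_{j+1}$.

Combining the two cases gives $\mathbb E[A_j-A_j']\ge\beta_j-(K-1)\beta_{j+1}$. Multiply by $K^j$ and sum:
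$$H_I-H_{I\setminus\{i\}}\ \ge\ \sum_{j=2}^DK^{j-1}\beta_j\ \ge\ \beta_2\ \ge\ \rho\,W_{I\setminus\{i\}}^{\,D-1}.$$
The last step uses $\mathbb P(S_2)=\rho$ and $I\setminus\{i\}\in\mathcal U_2'$. $\square$

### The Order of Vanishing

Let $\mathbb A$ be finite. Write a balanced law on $\mathbb A^j\times\{\pm1\}$ as $Q(x,y)=(\nu_x+y\mu_x)/2$. Here $\nu$ is a probability vector, $\sum_x\mu_x=0$, and $|\mu_x|\le\nu_x$. Split the path into $j$ nonempty runs and display coordinate $l$ of $x$ on run $l$. Let $\Gamma_j(\nu,\mu)$ be the symmetrized gain on the resulting line.

The gain is the expectation of a fixed function of $N+1$ independent labeled images. So $\Gamma_j$ is a polynomial of degree at most $N+1$ on the affine space $\{\sum\nu_x=1,\ \sum\mu_x=0\}$. It is even in $\mu$, and $\Gamma_j(\nu,0)=0$.

**Lemma 3.** *For a locally monotone rule, $\Gamma_j$ does not depend on the choice of runs. It has no terms of degree less than $2(D-j+1)$ in $\mu$.*

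*Proof.* The function $\bar G$ inherits local monotonicity from $G$. Moving a boundary between runs by one pixel, while keeping the runs nonempty, is an overwrite that another overwrite reverses. It therefore preserves $\bar G$. Such moves connect all choices of $j$ runs, which proves the first claim.

For $j<D$, let $\iota_l:\mathbb A^j\to\mathbb A^{j+1}$ duplicate coordinate $l$, and let $\pi_l:\mathbb A^{j+1}\to\mathbb A^j$ delete coordinate $l$. Both act on measures by push-forward. Then
$$\Gamma_{j+1}(\iota_l\nu,\iota_l\mu)=\Gamma_j(\nu,\mu),\qquad \Gamma_{j+1}(\nu,\mu)\ge\Gamma_j(\pi_l\nu,\pi_l\mu).\tag{6}$$
The identity holds because both sides describe the same line. It extends to a polynomial identity, since valid laws have nonempty interior. The inequality holds for valid laws because run $l$ can be overwritten from an adjacent run, one pixel at a time.

We use downward induction on $j$. The case $j=D$ follows from evenness and $\Gamma_D(\nu,0)=0$. Assume the claim for $j+1$, and put $k=D-j\ge1$. Then $\Gamma_{j+1}$ has no terms of degree below $2k$ in $\mu$, and by (6) neither does $\Gamma_j$. Let $T$ and $U$ be their respective parts of degree $2k$. By evenness, it suffices to show $U=0$.

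If $\nu$ is strictly positive and $\sum\mu_x=0$, then $(\nu,s\mu)$ is a valid law for small $s$. Divide the inequality in (6) by $s^{2k}$ and let $s\to0$ to get
$$T(\nu,\mu)\ge U(\pi_l\nu,\pi_l\mu).\tag{7}$$
By continuity, (7) holds for *every* probability vector $\nu$ and every $\mu$ with sum zero, even if $\mu$ charges points that $\nu$ does not. Also $T(\iota_l\nu,\iota_l\mu)=U(\nu,\mu)$.

Now fix $(\nu,\mu)$ on $\mathbb A^j$, and take $x,x'\in\mathbb A^j$ that differ only in coordinate $l$. Let
$$z=(x_1,\dots,x_l,x_l',x_{l+1},\dots,x_j),$$
so that $\pi_{l+1}z=x$ and $\pi_lz=x'$. Writing $e_z$ for a unit mass, set
$$f(s)=T\big(\iota_l\nu,\ \iota_l\mu+s(e_z-e_{\iota_lx})\big).$$
Applying (7) with $\pi_{l+1}$ and with $\pi_l$ gives, for all real $s$,
$$f(s)\ge U(\nu,\mu),\qquad f(s)\ge U\big(\nu,\mu+s(e_{x'}-e_x)\big).$$
Both are equalities at $s=0$. The first forces $f'(0)=0$. The second then forces the derivative of $U(\nu,\cdot)$ in the direction $e_{x'}-e_x$ to vanish at $\mu$.

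These directions span $\{\sum\mu_x=0\}$, and $\mu$ was arbitrary. So $U(\nu,\mu)=U(\nu,0)=0$. $\square$

### Proof of Theorem 1

(i) If $N\le2(D-d)$, then $\Gamma_d$ has degree at most $N+1<2(D-d+1)$. By Lemma 3 it is zero.

(ii) Put $\mu_x=P(x,1)-P(x,-1)$. The functional used in Rule A is $W=\sum_x\mu_x^2\in[0,1]$. It is positive whenever some classifier has positive gain, and every $W_C$ vanishes at $P^0$.

By Lemma 2, the kernel of $H/(4D(2K)^D)$ has order $2D$ and is bounded by $1/(2D)$. So Lemma 1 applies with $2D-1$ training images. Since $H(P^0)=0$, the gain is a positive multiple of $H$. It is monotone by (1) and (3), and positive when $W>0$ because $H\ge W^D$. $\square$

### Proof of Theorem 2

**Part (i).** Code the color of an image as $\xi=\pm1$, and put $Z=Y\xi$. Under $P_t$, the variables $\xi$ and $Z$ are independent and $\mathbb EZ=t$. Hence
$$G(P_t)=t\,\mathbb E\varphi(Z_1,\dots,Z_N),\qquad \varphi=\mathbb E[\xi\widehat Y\mid Z_1,\dots,Z_N].$$
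The function $\varphi$ does not depend on $t$, and $|\varphi|\le1$. In terms of its Fourier–Walsh coefficients,
$$\bar G(P_t)=t\sum_{k\text{ odd}}t^k\sum_{|S|=k}\widehat\varphi(S).$$
Apply Lemma 3 to the rule restricted to intensities in $\{0,1\}$. It shows that the inner sums vanish for odd $k<m:=2D-1$. By the Cauchy–Schwarz and Parseval inequalities,
$$|\bar G(P_t)|^2\le t^2\sum_{k\ge m}\binom Nk t^{2k}\le t^2\sum_{k\ge m}\Big(\frac{eNt^2}{k}\Big)^k\le t^2\sum_{k\ge m}5^{-k}\le t^2\,4^{-m}.$$

Now take $t=\frac14\min\{1,\sqrt{D/N}\}$. On one of $P_t$ and $P_{-t}$ the gain is at most $t/2$, whereas the optimal gain is $t$. The shortfall in accuracy is at least $t/4$.

**Part (ii).** If $a=0$, then $N<7D$ and the bound is trivial for large $c_0$. So assume $a\ge1$, which gives $n\ge7D\ge14$.

We use the inequality of Hoeffding (1963). For $r$ draws from a $\pm1$-valued population, with or without replacement, a one-sided deviation of the mean by at least $s$ has probability at most $e^{-rs^2/2}$. The choice of $\epsilon$ gives
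$$|\mathcal H|e^{-a\epsilon^2/32}=\eta,\qquad |\mathcal H|e^{-aD\epsilon^2/8}\le\eta^D.\tag{8}$$
In particular $0\le\chi^0\le\eta$. Every $W_C$ vanishes at $P^0$, and $g(0)=0$, so $\Psi(P^0)=0$.

*Step 1: $\Psi$ is monotone.* We first show that on every line
$$\Phi\,(1-W)^D\le(4\eta)^D.\tag{9}$$
If $\theta(P)\le\epsilon/2$, then $\Phi\le\eta^D$ by (8) and a union bound. Otherwise $\mathbb E\chi\ge1-\eta$, so $\mathbb E\widehat w\ge1-2\eta$ and $1-W\le4\eta$. By (1), inequality (9) also holds on every pixel set $I$.

Let unprimed and primed values refer to $I$ and $I\setminus\{i\}$. We have $\Phi\ge\Phi'\ge0$ and $|W-W'|\le2\rho$. Moreover,
$$0\le \frac{dg}{du}=(2D+1)\binom{2D}{D}u^D(1-u)^D\le12^Du^D(1-u)^D.$$
If $W'\le W$, then $\Phi'g(W')\le\Phi g(W)$. If $W'>W$, then
$$\Phi'g(W')-\Phi g(W)\le\Phi\{g(W')-g(W)\}\le2\rho\,12^D(W')^D\,\Phi(1-W)^D\le\lambda\rho\,(W')^{D-1}.$$
By (3), the last expression is at most $\lambda(H-H')$. In both cases $\Psi\ge\Psi'$.

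*Step 2: $\Psi$ has a stable kernel.* Write
$$\Psi=\Phi-\Phi\{1-g(W)\}+\lambda H.$$
We give each term a kernel and average it over all orderings of the $n$ images.

For $\Phi$, a given image is used with probability $aD/n$, and flipping its label then changes $\phi$ by at most $2/(aD)$. So the averaged kernel changes by at most $2/n$.

The kernel of $\lambda H$ has order $2aD\le n$. It is bounded by $4(96K\eta)^D\le n^{-2}$, because $K\le n$ and $96\le n^2$.

For the middle term, take $4D+2$ blocks of size $a$, disjoint from the $aD$ images used by $\phi$. This requires $(5D+2)a\le n$ images in total. Pair the blocks, and let $\widehat W_k$ be the product of $\widehat w$ over pair $k$. A kernel is $\phi\Lambda$, where
$$\Lambda=\sum_{E\subseteq[2D+1],\ |E|>D}\ \prod_{k\in E}(1-\widehat W_k)\prod_{k\notin E}\widehat W_k,\qquad |\Lambda|\le\sum_E2^{|E|}\le3^{2D+1}.$$
Fix the $n$ labeled images and order them at random. There are two cases.

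- Suppose $\widehat\theta\le\epsilon/2$ on the full sample. By (8), $\phi\ne0$ with probability at most $\eta^D$.
- Otherwise, fix $h\in\mathcal H$ for which $Yh(X)$ has full-sample mean above $\epsilon/2$. Call one of the $4D+2$ blocks *bad* if this mean on the block is at most $\epsilon/4$. Apply Hoeffding's inequality to each union of $\lceil D/2\rceil$ blocks. It shows that at least $\lceil D/2\rceil$ blocks are bad with probability at most $2^{4D+2}\eta^{D/2}$. If fewer are bad, each $E$ contains at least $D/2$ pairs with no bad block. Such a pair has $0\le1-\widehat W_k\le2\eta$, so $|\Lambda|\le3^{2D+1}\eta^{D/2}$.

In either case, the averaged kernel is at most
$$3^{2D+1}(2^{4D+2}+1)\,\eta^{D/2}\le15\cdot144^Dn^{-4D}\le n^{-2}\tag{10}$$
in absolute value. One label flip therefore changes the whole kernel by at most $2/n+4/n^2$. Lemma 1 gives a rule with $G=\Psi/(1+2/n)$, and this rule is monotone by Step 1.

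*Step 3: the gain.* Since $\mathbb E\widehat\theta\ge\theta(P)$, we have $\Phi\ge\theta(P)-\epsilon$. With (10) and $H\ge0$, this gives $\Psi\ge\theta(P)-\epsilon-n^{-2}$. Hence $G\ge\theta(P)-\epsilon-3/n$. Finally, $a\ge n/(14D)$ and $n\le N|\mathcal H|$, so $\epsilon$ and $3/n$ are both $O(\sqrt{D\log(N|\mathcal H|)/N})$. $\square$

### Proof of Proposition 1

Apply Lemma 1 to $(\widehat\theta-\epsilon)_+$ computed on $N+1$ images, and call its expectation $\Phi$. The gain is $\Phi(P)-\Phi(P^0)$. We have $\Phi(\sigma P)\le\Phi(P)$ and $\Phi(P)\ge\theta(P)-\epsilon$. Hoeffding's inequality gives $0\le\Phi(P^0)\le\gamma$ for every $P$. Both claims follow. $\square$

### Proof of Theorem 3

**Part (i).** By the chain rule, $e^{-L}$ is the prior average of the likelihood of the training labels. Keeping one term of that average shows $L\le M$, so (5) has a unique solution $s\ge0$.

Since $\ell(u,y)=\log(2\cosh(u/2))-yu/2$, either label satisfies
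$$\tfrac12\{\ell(u+s,y)+\ell(u-s,y)\}-\ell(u,y)=\frac12\log\frac{\cosh u+\cosh s}{\cosh u+1}=\frac{M-L}{N}.$$
The pair $(X_k,Y_k)$ is independent of $u_k$, so the unperturbed forecast has risk $\mathbb EL/N$. Thus, exactly,
$$R(P)=\mathbb E_PM/N.$$
Each $\mathcal F_d$ is closed under resampling. Resampling the training images therefore cannot lower $M$, which proves monotonicity.

For $P\in\mathcal P_d$, choose $f\in\mathcal F_d$ within $N^{-1/(2+d)}$ of the true log-odds. The second derivative of $\ell$ in $u$ is at most $1/4$, so the risk of $f$ exceeds $R^*(P)$ by at most $N^{-2/(2+d)}/8$. Using this $f$ in the minimum that defines $M$ adds $\kappa_d/N$, which gives the bound.

**Part (ii).** For $|t|\le1/5$, the log-odds of $P_t$ on the two images are $\pm\log\frac{1+t}{1-t}$, of absolute value below $1/2$. Linear interpolation shows that $P_t\in\mathcal P_1$.

Let $Q_j$ have independent uniform pixels in $\{0,1\}$ and $\mathbb E[Y\mid X]=t(2X_j-1)$. Copying pixel $j$ to all positions turns $Q_j$ into $P_t$ and preserves the Bayes risk. By monotonicity, the excess risk at $P_t$ is at least the excess risk at every $Q_j$.

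Each $Q_j$ has Kullback–Leibler divergence at most $t^2$ from the line with the same images and fair labels. By Fano's inequality, any estimator of a uniformly drawn $j$ errs with probability at least
$$1-\frac{Nt^2+\log2}{\log D}\ge\frac12.$$
The conditional OC probabilities of distinct $Q_j$ are at squared $L^2$ distance $t^2/2$. Average the rule's forecast probability over its randomization, and estimate $j$ by the nearest of these functions. Whenever this estimate is wrong, the forecast has squared error at least $t^2/8$. By convexity and Pinsker's inequality, excess cross-entropy is at least twice the expected squared error. Some $Q_j$ therefore has excess risk at least $2\cdot\frac12\cdot t^2/8=t^2/8$. $\square$
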